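# A Linear Threshold for the Price of Dropping Gaussian Assumptions in Minimax Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two classes with known means and covariance matrices, the hyperplane with the smallest worst-case error is also the one that a Gaussian model selects. We ask how far this agreement extends. Finitely many classes in $\mathbb R^n$ have known means and a common known covariance matrix, and $N$ independent observations from one class are to be classified. The *price* is the factor by which the noise variance must be reduced so that every configuration of means classifiable under Gaussian noise becomes classifiable under all distributions, with error at most $1/4$ in both cases. For $N\le n$ we prove that the price is at least of order $(n/N)^{1/11}/\log(2n/N)$. It is always $O(1+n/N)$, and it is $O(\sqrt{n/N})$ when $n^{1/3}\le N\le n$. The price is therefore bounded exactly when $N$ is at least proportional to $n$. The same threshold decides whether a mean can be estimated at the Gaussian rate in every norm when only the covariance is known. The hard classes come from codes obtained by evaluating Siegel modular forms at superspecial abelian varieties.

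**Keywords:** multiway classification, minimax probability machine, heavy tails, mean estimation, algebraic geometry codes

## 1 Introduction

Suppose that a classifier must be designed from class means and covariance matrices. One may complete this information by assuming Gaussian classes, or one may guard against every distribution with the given moments. Lanckriet et al. (2002) took the second course for two classes, using an inequality of Marshall and Olkin (1960). They found that it leads to the same hyperplane as the first, and they left the multiway case for future work. Their observation raises a general question: what does a Gaussian assumption buy?

With one observation it buys light tails. With repeated observations, median-of-means procedures recover such tails, and in many problems two moments are then as good as a Gaussian model, up to constants. We determine the order of the sample size from which this holds for *every* multiway problem with a common covariance matrix. Let $\Lambda(n,N)$ be the factor in noise variance that is lost in the worst such problem, in dimension $n$ with $N$ observations. We show that

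$$c\,\frac{(n/N)^{1/11}}{\log(2n/N)}\;\le\;\Lambda(n,N)\;\le\;C\,\frac nN\qquad(1\le N\le n),$$

and that $\Lambda(n,N)\le C$ for $N\ge n$. For $n^{1/3}\le N\le n$ we improve the upper bound to $C\sqrt{n/N}$.

The main point is the range of the lower bound. The heavy-tailed obstruction known for mean estimation in $\ell_p$ norms operates when $N$ is at most of order $\log n$ (Aden-Ali et al., 2026). Here any prescribed loss still occurs when $N$ is a small enough constant multiple of $n$. The construction also gives the corresponding threshold for general norms, and a lower bound for learning a two-class minimax hyperplane from a list of candidates.

The mechanism is as follows. Each class mean is a codeword, and an observation shows an amplified copy of a few coordinates, which we call a line. If lines sample the coordinates evenly, the covariance stays bounded even after strong amplification. If the code has small dimension on each line, the observation nevertheless carries little information. To reach $N$ proportional to $n$, we keep the size of the lines fixed while the dimension of the code grows in proportion to its length. We obtain such codes from the moduli space of abelian fourfolds in characteristic $p$.

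Section 2 defines the problem and states the results. Section 3 derives the lower bounds from the codes, and Section 4 constructs the codes. Section 5 and the Appendix prove the upper bounds.

## 2 The Price of Dropping Gaussian Assumptions

### 2.1 Problem Definition

Let $\Theta\subset\mathbb R^n$ be a finite set of class means. The classes share a nonsingular covariance matrix, which we take to be $I$ after a linear change of variables. A classifier, possibly randomized, receives independent observations $X_1,\dots,X_N$ from one class and returns $\hat\theta\in\Theta$. The optimal worst-case error is

$$e_{\rm wc}(\Theta,N)=\inf_{\hat\theta}\ \max_{\theta\in\Theta}\ \sup_{X\sim(\theta,I)}\Pr\{\hat\theta\ne\theta\},$$

where $X\sim(\theta,I)$ ranges over all distributions with mean $\theta$ and covariance $I$. Let $e_{\rm G}(\Theta,N,\tau)$ be the corresponding minimax error when the classes are known to be $\mathcal N(\theta,\tau I)$. It is nondecreasing in $\tau$. The price is

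$$\Lambda(n,N)=\inf\Big\{\tau\ge1:\ \text{for all finite }\Theta\subset\mathbb R^n,\ \ e_{\rm G}(\Theta,N,\tau)\le\tfrac14\ \Rightarrow\ e_{\rm wc}(\Theta,N)\le\tfrac14\Big\}.$$

There is a companion quantity for estimation. Let $g\sim\mathcal N(0,I)$. Define $\Lambda_{\rm est}(n,N)$ as the infimum of the $\tau\ge1$ such that every norm $\|\cdot\|$ on $\mathbb R^n$ admits an estimator with

$$\Pr\Big\{\|\hat\theta-\theta\|\le\sqrt{\tau/N}\;\mathbb E\|g\|\Big\}\ge\tfrac34\qquad\text{for all }\theta\in\mathbb R^n\text{ and all }X\sim(\theta,I).$$

In lower bounds we may use distributions with covariance $\Sigma\preceq I$. Indeed, with probability $\epsilon$, add an independent $\mathcal N(0,(I-\Sigma)/\epsilon)$ vector to the observation. This makes the covariance exactly $I$ and moves the law of the sample by at most $N\epsilon$ in total variation. We then let $\epsilon\to0$.

Throughout, $|\cdot|$ is the Euclidean norm or the cardinality of a set. The letters $c,C,p_0$ denote positive absolute constants whose values may change.

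### 2.2 Main Results

**Theorem 1** *For $1\le N\le n$,*
$$\Lambda(n,N)\ge c\,\frac{(n/N)^{1/11}}{\log(2n/N)}.\tag{1}$$
*For all $n$ and $N$ we have $\Lambda(n,N)\le C(1+n/N)$. If $n^{1/3}\le N\le n$, then $\Lambda(n,N)\le C\sqrt{n/N}$.*

**Theorem 2** *For $1\le N\le n$, the lower bound (1) also holds for $\Lambda_{\rm est}(n,N)$. For all $n$ and $N$ we have $\Lambda_{\rm est}(n,N)\le C(1+n/N)$.*

Thus, along any sequence of pairs $(n,N)$, either price is bounded if and only if $n/N$ is bounded.

The third result returns to two classes, and $N$ is now the size of a training set. As in Lanckriet et al. (2002), the *worst-case misclassification probability* of a hyperplane is the supremum of its two class errors over all distributions with the true means and covariances.

**Theorem 3** *Let $p\ge p_0$ be prime, let $\kappa=p/2$, and let $n\ge Cp^{11}N$. There is a finite list $\Theta\subset\mathbb R^n$ of vectors of length $\kappa$ with the following properties. Consider two classes with covariance $I$ and means $\theta$ and $-\theta$, for an unknown $\theta\in\Theta$. A learner sees $N$ independent training points with prescribed labels and returns a hyperplane.*

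1. *If the classes are Gaussian, some learner returns the minimax hyperplane with probability at least $1-e^{-2N}$. Its worst-case misclassification probability is $1/(1+\kappa^2)$.*
2. *For every learner there are $\theta\in\Theta$ and class distributions with these moments such that the expected worst-case misclassification probability of the returned hyperplane is at least $c/\kappa$.*

### 2.3 Link with Heavy-Tailed Mean Estimation

In one dimension, a finite variance gives Gaussian deviations down to failure probabilities of order $e^{-cN}$, and this range cannot be extended beyond exponential order (Devroye et al., 2016). For a general norm, Lugosi and Mendelson (2019) gave an estimator whose error involves both $\mathbb E\|g\|/\sqrt N$ and a Rademacher average of the unknown distribution. Depersin and Lecué (2021) showed that $\mathbb E\|g\|/\sqrt N$ is the minimax rate for Gaussian data at constant confidence. Their upper bound under second moments retains the Rademacher average.

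Theorem 2 shows that the Gaussian rate alone is achievable, uniformly over norms, precisely when $N\gtrsim n$. The closest lower bound that we know is the small-sample bound of Aden-Ali et al. (2026) mentioned above. Bartl and Mendelson (2025) obtain Gaussian rates uniformly over classes of *centered* functions satisfying an $L_4$–$L_2$ equivalence. In our setting the center is unknown and no fourth moment is assumed.

## 3 From Codes to Worst-Case Classes

### 3.1 The Codes

Let $p$ be an odd prime and $q=p^2$. A *line* in a finite set $\mathcal P$ is a list of $q+1$ elements of $\mathcal P$, with repetitions allowed. For $u:\mathcal P\to\mathbb R$, let $\bar u(\ell)$ be the average of $u$ over the entries of $\ell$.

**Theorem 4** *There is an absolute constant $C_0$ such that, for every odd prime $p$ and every $n\ge C_0p^{10}$, there are a set $\mathcal P$ with $n/C_0\le|\mathcal P|\le n$, a finite family of lines, an integer $D\le C_0p$, and a linear code $\mathcal C\subset\mathbb F_q^{\mathcal P}$ with the following properties.*

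*(i) A uniform entry of a uniform line $\ell$ is uniform on $\mathcal P$, and for every $u$,*
$$\operatorname{Var}\bar u(\ell)\le\frac4q\cdot\frac1{|\mathcal P|}\sum_{x\in\mathcal P}u(x)^2 .$$

*(ii) The restriction of $\mathcal C$ to a line has dimension at most $D+1$. On each line, a codeword vanishes either at all entries or at no more than $D$ of them.*

*(iii) $\dim\mathcal C\ge n/(C_0p^{10})$.*

The proof is in Section 4. By (i), a line estimates an average as well as $p^2/4$ independent points would. By (ii), it reveals only $O(p)$ symbols of a codeword. The price comes from this disparity.

**Remark.** Codes with low-rate Reed–Solomon constraints on lines have been studied by Dinur et al. (2025) and Kopparty and Tamo (2026). Counting constraints gives no useful bound on their dimension. Kopparty and Tamo obtain positive rate with lines whose length grows with $n$. In codes on the edges of a graph, each point lies on only two lines, which is too few for (i).

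### 3.2 The Classes

**Lemma 5** *Let $p\ge p_0$ be prime and $n\ge Cp^{11}N$. There are a set $\Theta\subset\mathbb R^n$ of $K$ means and distributions $P_\theta$, with mean $\theta$ and covariance at most $I$, such that:*

*(a) $\log K\le CNp\log p$.*

*(b) $|\theta|=p/2$, and distinct means satisfy $|\langle\theta,\theta'\rangle|\le Cp$ and $|\theta-\theta'|\ge p/2$.*

*(c) If $\theta$ is uniform on $\Theta$, then $N$ observations from $P_\theta$ can be generated as a function of a random variable $S$ such that, given $S$, the mean $\theta$ is uniform on a set of at least $p^2$ elements.*

**Proof of lemma:** Take the objects of Theorem 4, put $n_1=|\mathcal P|$, and regard $\mathbb R^{\mathcal P}$ as a coordinate subspace of $\mathbb R^n$. By (iii), $\mathcal C$ has a subcode $\mathcal C'$ of dimension $(D+1)N+1$. Its words will index the classes, which gives (a).

Let $u$ be the indicator of the support of a nonzero codeword, and let $s>0$ be its average. By (ii), $\bar u(\ell)$ is either $0$ or at least $1-D/q$. By (i),
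$$(1-D/q)\,s\le\mathbb E\,\bar u(\ell)^2\le s^2+4s/q .$$
Hence two distinct codewords agree on a fraction at most $(D+4)/q\le C/p$ of the points.

Choose independent uniform signs $h(x,z)$ for $x\in\mathcal P$ and $z\in\mathbb F_q$. For a codeword $f$, set $s_f(x)=h(x,f(x))$. At the points where $f$ and $f'$ differ, the products $s_f(x)s_{f'}(x)$ are independent uniform signs. By Hoeffding's inequality, their sum exceeds $n_1/p$ in absolute value with probability at most $2\exp(-n_1/2p^2)$. Since $\log K\le Cn_1p^{-10}\log p$, a union bound shows that for $p\ge p_0$ we can fix the signs so that
$$|\langle s_f,s_{f'}\rangle|\le Cn_1/p\qquad\text{for all distinct }f,f'\in\mathcal C'.$$
The vectors $\theta_f=p\,s_f/(2\sqrt{n_1})$ then satisfy (b).

To draw from class $f$, pick a uniform line $\ell$ and return
$$X=\frac{p\sqrt{n_1}}{2(q+1)}\sum_{x\in\ell}s_f(x)\,e_x ,$$
where $e_x$ is a coordinate vector. By (i), $\mathbb EX=\theta_f$. For any vector $a$, we have $\langle a,X\rangle=\tfrac12p\sqrt{n_1}\,\bar u(\ell)$ with $u(x)=a_xs_f(x)$. So (i) also gives $\operatorname{Var}\langle a,X\rangle\le|a|^2$.

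Finally, let $S$ consist of the $N$ lines and the restrictions of $f$ to them. It determines the observations and imposes at most $(D+1)N$ independent linear conditions on $f$. Given $S$, the word $f$ is therefore uniform on an affine space of dimension at least one. This proves (c). □

### 3.3 The Lower Bounds

**Proof of the lower bounds in Theorems 1 and 2:** Both prices are at least $1$, so we may assume that $n/N$ is large. By Bertrand's postulate, Lemma 5 applies with a prime $p\ge c(n/N)^{1/11}$. By (c), no classifier identifies a uniformly chosen class with probability above $p^{-2}$. Thus $e_{\rm wc}(\Theta,N)\ge1-p^{-2}$.

For Gaussian classes, return the mean nearest to the sample average. By (a), (b) and a union bound,
$$e_{\rm G}(\Theta,N,\tau)\le K\exp\Big(-\frac{Np^2}{32\tau}\Big)\le e^{-2N}\qquad\text{for }\tau\le\frac{cp}{\log p}.\tag{2}$$
This proves (1).

For Theorem 2, use the norm
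$$\|z\|=\max_{\theta\ne\theta'}\frac{\langle z,\theta-\theta'\rangle}{|\theta-\theta'|}+\frac{|z|}{\sqrt n}.$$
It satisfies $\mathbb E\|g\|\le2\sqrt{\log K}+1\le3\sqrt{\log K}$, and the means are $p/2$-separated in it. An estimator whose error is below $p/4$ with probability $3/4$ would identify the class, contradicting (c). Every admissible $\tau$ therefore satisfies $3\sqrt{\tau\log K/N}\ge p/4$, so $\tau\ge cp/\log p$. □

**Proof of Theorem 3:** Take $\Theta$ from Lemma 5, and multiply each training point by its label. Part 1 follows from (2) with $\tau=1$.

For part 2, let the classes be distributed as $X$ and $-X$, where $X\sim P_\theta$ and $\theta$ is uniform. Let $a$ be the unit normal of the returned hyperplane. One of the two means is either on the wrong side or within distance $|\langle a,\theta\rangle|$ of the hyperplane. By the Marshall–Olkin formula (Lanckriet et al., 2002, equations (4) and (5)), the worst-case misclassification probability is at least $1/(1+\langle a,\theta\rangle^2)$.

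Given $S$, the vector $\theta$ is independent of $a$ and uniform on $r\ge p^2$ vectors. By (b), their Gram matrix has norm at most $p^2/4+Crp$. Hence $\mathbb E\langle a,\theta\rangle^2\le\frac14+Cp$. Jensen's inequality gives $\mathbb E[1/(1+\langle a,\theta\rangle^2)]\ge c/p$. □

## 4 Construction of the Codes

Evaluating modular forms at supersingular points to obtain codes goes back to Tsfasman, Vlăduţ and Zink (1982). Restriction to such points was studied by Serre (1996) and, for Siegel forms, by Ghitza (2004). Our lines are the pencils of Moret-Bailly (1981); see Oort (2001) for higher dimensions. We work with fourfolds because their pencils fit together into generalized quadrangles, which force (i).

### 4.1 Facts Used

**(A) Moduli** (Mumford et al., 1994, Chapter 7; Faltings and Chai, 1990, Chapters III–V). For $m=4,8,16,\dots$, principally polarized abelian fourfolds with a basis of their $m$-torsion have a fine moduli scheme $\mathcal A_m$. It is smooth and quasi-projective over $\mathbb Z[1/2]$, of relative dimension $10$. The map $\mathcal A_{2m}\to\mathcal A_m$ is finite étale of degree $2^{64}$.

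Let $\omega$ be the Hodge line bundle, the determinant of the bundle of invariant differentials. The canonical bundle of $\mathcal A_m$ is $\omega^5$. Some power $\omega^b$ is very ample on $\mathcal A_4$ over $\mathbb Z[1/2]$. In particular, $b$ does not depend on $p$.

An automorphism of a polarized abelian variety that fixes its $m$-torsion, with $m\ge3$ prime to the characteristic, is the identity (Mumford, 1970, §21).

**(B) Superspecial points** (Ekedahl, 1987; Li and Oort, 1998). An abelian variety over $\overline{\mathbb F}_p$ is *superspecial* if it is a product of supersingular elliptic curves. Equivalently, its Dieudonné module $M$ satisfies $FM=VM$. By the mass formula, the number of superspecial points of $\mathcal A_4(\overline{\mathbb F}_p)$ is an absolute constant times $\prod_{i=1}^4(p^i+(-1)^i)$. It is thus at most $Cp^{10}$.

**(C) Dieudonné theory** (see Li and Oort, 1998). Fix a supersingular elliptic curve $E/\mathbb F_q$ with Frobenius endomorphism $-p$. Let $A_0=E^4$, with the product polarization. Let $\mathbb Z_q$ be the Witt ring of $\mathbb F_q$, with its involution $\sigma$.

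The covariant Dieudonné module $M_0$ of $A_0$ is free of rank $8$ over $\mathbb Z_q$. It carries a $\sigma$-linear operator $F$ with $F^2=-p$ and $V=-F$. It also carries a perfect alternating form with
$$\langle Fx,y\rangle=-\langle x,Fy\rangle^\sigma .\tag{3}$$

Each $F$-stable lattice $L\subset M_0[1/p]$ defines an abelian variety $A_L/\mathbb F_q$ with a $p$-power quasi-isogeny to $A_0$. An inclusion $L\subset L'$ defines an isogeny $A_L\to A_{L'}$ whose kernel has module $L'/L$. If $L$ is contained in its dual lattice $L^\vee$, then $A_L$ inherits a polarization whose kernel has module $L^\vee/L$.

Every $A_L$ is superspecial and has Frobenius endomorphism $-p$. We fix a basis of the $2$-adic Tate module of $A_0$, which gives each $A_L$ a basis of its $m$-torsion over $\overline{\mathbb F}_p$.

**(D) Generalized quadrangles** (Payne and Thas, 1984, Chapters 1 and 3). Consider the totally isotropic subspaces of dimensions $1$ and $2$ in $\mathbb F_q^4$. They form a generalized quadrangle of order $(s,t)=(q,q)$ for a nondegenerate alternating form, and of order $(q,p)$ for a nondegenerate Hermitian form. The two-step random walk on the incidence graph, started on either side, has a simple eigenvalue $1$. Its other eigenvalues are $0$ and $(s+t)/((s+1)(t+1))$. The latter is at most $2/q$ in the alternating case and at most $1/2$ in the Hermitian case.

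### 4.2 Points, Lines and Quads

Consider the lattices $L\subset M_0[1/p]$ with
$$FL^\vee\subset L\subset L^\vee .$$
They are $F$-stable, and $L^\vee/L$ is an $\mathbb F_q$-space with the nondegenerate alternating form $p\langle\cdot,\cdot\rangle\bmod p$. Call $L$ a *point*, a *line* or a *quad* when this space has dimension $0$, $2$ or $4$. Incidence means inclusion of lattices.

The lattices of this kind that contain $L$ correspond to the totally isotropic subspaces of $L^\vee/L$. So a line has $q+1$ points, and the points and lines incident to a quad form the alternating quadrangle of (D).

Now let $M$ be a point. The space $F^{-1}M/M$ has dimension $4$. By (3), the form $p\langle x,Fy\rangle\bmod p$ on it is Hermitian, and it is nondegenerate because $M=M^\vee$. If $M\subset L^\vee\subset F^{-1}M$, the condition $FL^\vee\subset L$ says exactly that $L^\vee/M$ is totally isotropic. So the lines and quads incident to a point form the Hermitian quadrangle of (D).

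Let $\Delta$ be the connected component of $M_0$ in this geometry. Quads are connected, so any two points of $\Delta$ are joined by a chain of lines. Let $\mathcal P_m\subset\mathcal A_m(\overline{\mathbb F}_p)$ be the set of moduli points defined by the points of $\Delta$.

Let $\Gamma_m$ be the group of elements of $\operatorname{End}(A_0)[1/p]$ that preserve the polarization, fix the $m$-torsion and preserve $\Delta$. All geometric endomorphisms of $A_0$ are defined over $\mathbb F_q$, since its Frobenius is central. Hence two points of $\Delta$ have the same image in $\mathcal P_m$ exactly when they lie in one $\Gamma_m$-orbit. An element that fixes a point, line or quad $L$ is an automorphism of the polarized variety $A_L$ fixing its $m$-torsion. By (A), the action of $\Gamma_m$ is therefore free on points, on lines and on quads.

We define the lines of $\mathcal P_m$ by choosing one line of $\Delta$ from each orbit and listing the images of its $q+1$ points.

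**Lemma 6** *We have $|\mathcal P_4|\le Cp^{10}$ and $|\mathcal P_m|\le|\mathcal P_{2m}|\le2^{64}|\mathcal P_m|$. Moreover $|\mathcal P_m|\to\infty$.*

**Proof of lemma:** The inequalities follow from (A) and (B).

We next show that $\Delta$ is infinite. Write $M_0=M_E\otimes_{\mathbb Z_p}\mathbb Z_p^4$, where $M_E$ is the module of $E$ and $\mathbb Z_p^4$ carries the sum of four squares. Since $p$ is odd, this quadratic form splits off a hyperbolic plane. Thus $M_0=U\oplus U'\oplus R$ with $F$-stable summands. Here $U$ and $U'$ are totally isotropic of rank $2$ and dual to each other, and $R$ is self-dual and orthogonal to both.

By (3), the distinct lattices $M_i=F^iU\oplus F^{-i}U'\oplus R$ are points. The lattice $F^{i+1}U\oplus F^{-i}U'\oplus R$ is a line incident to $M_i$ and $M_{i+1}$. So all the $M_i$ lie in $\Delta$.

By freeness, at most one element of $\Gamma_4$ carries a given point to a different given point. Endomorphisms act faithfully on the Tate module, so this element is not in $\Gamma_m$ for large $m$. Every finite set of points of $\Delta$ therefore injects into $\mathcal P_m$ for large $m$. □

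### 4.3 Why Lines Sample Evenly

The next argument is a local-to-global estimate in the manner of Garland (1973) and Oppenheim (2018).

**Lemma 7** *The lines of $\mathcal P_m$ satisfy property (i) of Theorem 4.*

**Proof of lemma:** Put the uniform measure on the finite set of $\Gamma_m$-orbits of flags $(x,\ell,Q)$, where $x$, $\ell$ and $Q$ are a mutually incident point, line and quad of $\Delta$. The action is free. Conditioning on the orbit of a point, line or quad therefore gives the uniform measure on the flags through any representative. In particular, the orbits of $x$ and of $\ell$ are uniform, and given $\ell$ the point $x$ is a uniform entry of it.

Write $\mathbb E_x$, $\mathbb E_\ell$ and $\mathbb E_{xQ}$ for conditional expectations given the orbits of $x$, $\ell$ and $(x,Q)$. Norms in this proof are $L_2$ norms. The operator $T=\mathbb E_x\mathbb E_\ell$ on functions of $x$ is positive semidefinite. We must show that its eigenvalues on functions of mean zero are at most $4/q$.

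Let $u$ be such an eigenfunction, with $\|u\|=1$ and eigenvalue $\lambda$. By connectedness, $\lambda<1$. Put $v=\mathbb E_\ell u$. Then
$$\|u-v\|^2=1-\lambda,\qquad\|v-\mathbb E_xv\|^2=\lambda-\lambda^2 .$$

Fix a point $x$. Then $v$ is a function on one side of a Hermitian quadrangle. Applying (D) and averaging over $x$ gives $\|\mathbb E_{xQ}v-\mathbb E_xv\|^2\le\frac12\|v-\mathbb E_xv\|^2$. By orthogonality,
$$\|v-\mathbb E_{xQ}v\|^2\ge\tfrac12\lambda(1-\lambda).\tag{4}$$

Fix instead a quad $Q$, and let $T_Q$ be the two-step walk on its points. Within $Q$ we have $\mathbb E_{xQ}v=T_Qu$, so (D) gives
$$\|v-\mathbb E_{xQ}v\|_Q^2=\langle u,T_Q(1-T_Q)u\rangle_Q\le\frac2q\,\langle u,(1-T_Q)u\rangle_Q=\frac2q\,\|u-v\|_Q^2 .$$
Averaging over $Q$ and comparing with (4) yields $\frac12\lambda(1-\lambda)\le\frac2q(1-\lambda)$. Hence $\lambda\le4/q$. □

### 4.4 Modular Forms on a Line

From now on $\mathcal A_m$ denotes the fiber over $\overline{\mathbb F}_p$. The following is Moret-Bailly's construction. We include the degree computation because the result depends on it.

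**Lemma 8** *For each line of $\Delta$ there is a morphism $\gamma:\mathbb P^1\to\mathcal A_m$ that sends the $q+1$ points of $\mathbb P^1(\mathbb F_q)$ to the entries of the line and satisfies $\deg\gamma^*\omega=p-1$.*

**Proof of lemma:** Let $L$ be the lattice of the line. Both $F$ and $V$ vanish on $L^\vee/L$, so the polarization of $A_L$ has kernel $\alpha_p^2$. This group is the Frobenius kernel of the additive plane. Let $H\subset\alpha_p^2\times\mathbb P^1$ be the Frobenius kernel of the tautological subbundle:
$$H=\ker\big(\mathcal O(-1)\to\mathcal O(-p)\big).$$

Each geometric fiber of $H$ is isotropic for the polarization, because a one-dimensional subspace of an alternating plane is isotropic. The base is reduced, so $H$ itself is isotropic. The polarization thus descends to a principal polarization of $\mathcal X=(A_L\times\mathbb P^1)/H$. The basis of the $m$-torsion descends as well, and this defines $\gamma$. The fibers over $\mathbb P^1(\mathbb F_q)$ correspond to the lattices strictly between $L$ and $L^\vee$, which are the points of the line.

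When $H$ is the kernel of an isogeny of smooth group schemes, the induced map on invariant differentials represents the co-Lie complex of $H$. The determinant of this complex does not depend on the isogeny. From $A_L\times\mathbb P^1\to\mathcal X$ we find that it is $(\gamma^*\omega)^{-1}$. From $\mathcal O(-1)\to\mathcal O(-p)$ we find that it is $\mathcal O(1)\otimes\mathcal O(p)^{-1}$. Hence $\gamma^*\omega\cong\mathcal O(p-1)$. □

### 4.5 Why There Are Many Codewords

We need many forms of a weight that depends on neither $p$ nor $m$. They come from an interpolation lemma, whose proof follows the Frobenius approach to global generation (see Keeler, 2008).

**Lemma 9** *Let $X$ be smooth and quasi-projective of pure dimension $e$ over $\overline{\mathbb F}_p$, with canonical bundle $\mathcal K_X$. Let $\varphi:X\to\mathbb P^r$ be a morphism with finite fibers. Then global sections of $\mathcal K_X\otimes\varphi^*\mathcal O(e+1)$ take arbitrary prescribed values on any one fiber of $\varphi$.*

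**Proof of lemma:** By Zariski's main theorem, $X$ is open and dense in a scheme $Y$ to which $\varphi$ extends as a finite morphism. Extend $\mathcal K_X$ to a coherent sheaf $\mathcal K$ on $Y$. Let $\mathrm{Fr}$ be the absolute Frobenius of $Y$, and put $\mathcal G=\varphi_*\mathrm{Fr}^s_*\mathcal K$. By the projection formula,
$$H^i\big(\mathbb P^r,\mathcal G(e+1-i)\big)\cong H^i\big(Y,\ \mathcal K\otimes\varphi^*\mathcal O(p^s(e+1-i))\big).$$
For $1\le i\le e$ and large $s$, this group vanishes by Serre's theorem. For $i>e$ it vanishes by dimension. So $\mathcal G(e+1)$ is $0$-regular in the sense of Castelnuovo and Mumford, and hence globally generated.

Since $\varphi$ is finite, the fiber of $\mathcal G(e+1)$ at a point $y$ maps onto the direct sum of the fibers of $(\mathrm{Fr}^s_*\mathcal K)\otimes\varphi^*\mathcal O(e+1)$ at the points above $y$. Global sections of the latter sheaf therefore take arbitrary values at these points.

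Restrict these sections to $X$ and apply the iterated Cartier operator $\mathrm{Fr}^s_*\mathcal K_X\to\mathcal K_X$, tensored with $\varphi^*\mathcal O(e+1)$. This map is $\mathcal O_X$-linear, and it is surjective because $X$ is smooth. The resulting sections take arbitrary values on the fiber in $X$. □

### 4.6 Result

**Proof of Theorem 4:** By Lemma 6 we can choose $m$ with $2^{-64}n\le|\mathcal P_m|\le n$. Put $\mathcal P=\mathcal P_m$. Property (i) is Lemma 7.

Let $k=5+11b$, an absolute constant, and let $D=k(p-1)$. Represent each $x\in\mathcal P$ by a point $M$ of $\Delta$. Choose a nonzero invariant top-degree differential $\nu_x$ on $A_M$ that is defined over $\mathbb F_q$. Set
$$\overline{\mathcal C}=\Big\{\big(f(x)/\nu_x^k\big)_{x\in\mathcal P}\ :\ f\in H^0(\mathcal A_m,\omega^k)\Big\}\subset\overline{\mathbb F}_p^{\,\mathcal P}.$$
By Lemma 8, each $f$ restricts on a line to a section of $\mathcal O_{\mathbb P^1}(D)$. This gives (ii) for $\overline{\mathcal C}$.

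Let $\varphi$ be the composition of $\mathcal A_m\to\mathcal A_4$ with the immersion given by $\omega^b$. By (A), $\omega^k$ is the canonical bundle twisted by $\varphi^*\mathcal O(11)$. Some fiber of $\mathcal P\to\mathcal P_4$ has at least $|\mathcal P|/(Cp^{10})$ elements, and it lies in a single fiber of $\varphi$. By Lemma 9, codewords take arbitrary values on it. This gives (iii) for $\overline{\mathcal C}$.

It remains to descend to $\mathbb F_q$. The space $H^0(\mathcal A_m,\omega^k)$ is spanned by forms $f$ defined over $\mathbb F_q$. The $q$th-power Galois automorphism fixes $A_M$, its polarization and $\nu_x$, and it multiplies the basis of the $m$-torsion by $-p$. Hence
$$\big(f(x)/\nu_x^k\big)^q=f'(x)/\nu_x^k\qquad\text{for all }x\in\mathcal P,$$
where $f'$ is the pullback of $f$ under the automorphism of $\mathcal A_m$ that multiplies torsion bases by $-p$.

So $\overline{\mathcal C}$ is stable under coordinatewise $q$th powers. Its reduced row echelon basis is unique, and therefore has entries in $\mathbb F_q$. The code $\mathcal C=\overline{\mathcal C}\cap\mathbb F_q^{\mathcal P}$ has the same dimension as $\overline{\mathcal C}$ and inherits (ii). □

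## 5 Upper Bounds for Classification

We use the median-of-means estimate (Nemirovsky and Yudin, 1983). Given $N$ independent copies of a real variable with variance at most $s^2$, and given $t>0$, it satisfies
$$\Pr\{|\text{estimate}-\text{mean}|\ge t\}\le2\exp\big(-N\min(1,t^2/s^2)/60\big).\tag{5}$$
To verify this, use batches of size $\lceil8s^2/t^2\rceil$. Each batch mean errs by $t$ or more with probability at most $1/8$. So at least half of $r$ batches do so with probability at most $2^{-r/2}$. If there is no complete batch, (5) is trivial.

### 5.1 Pairwise Comparisons

The first argument is a standard tournament (see Birgé, 1983). Assume that $e_{\rm G}(\Theta,N,\tau)\le1/4$. Any two classes then give sample distributions at total variation distance at least $1/2$. By Pinsker's inequality, distinct means satisfy $|\theta-\theta'|^2\ge\tau/N$.

If a ball of radius $\rho$ contains $K'\ge2$ means, Fano's inequality gives $\frac34\log K'\le N\rho^2/(2\tau)+\log2$. Also $4\rho^2\ge\tau/N$. Hence
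$$\text{every ball of radius }\rho\text{ contains at most }\exp(5N\rho^2/\tau)\text{ means.}\tag{6}$$

Let $B=4000$, suppose $\tau\ge B$, and put $\rho_0^2=\tau/B$. Compare two means at distance $d\le2\rho_0$ by projecting the data on their difference and applying (5) with $t=d/2$. If one of them is the true mean, it loses with probability at most $2\exp(-BNd^2/(240\tau))$. Group the competitors by the integer part of $Nd^2/\tau$. By (6), the true mean loses to some competitor within distance $2\rho_0$ with probability at most
$$\sum_{i\ge1}2\exp\big(5(i+1)-Bi/240\big)\le\tfrac1{12}.$$

It is therefore enough to find a ball of radius $\rho_0$ that contains the true mean with probability at least $5/6$. We then return the mean that wins all its comparisons within the ball.

If $\tau\ge12Bn/N$, Markov's inequality lets us center this ball at the sample average. This proves $\Lambda(n,N)\le C(1+n/N)$.

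### 5.2 Locating the Mean with Fewer Observations

For well-separated classes, a union bound over $e^h$ candidates uses on the order of $h$ observations. The next lemma shows that on the order of $1+\sqrt h$ suffice once the required accuracy is $n^{1/4}$ or coarser.

**Lemma 10** *Let $\Theta\subset\mathbb R^n$ have at most $e^h$ elements, let $d\ge8$, and put $\mu=1+n/d^4$. From at most $C(\mu+\sqrt{\mu h})$ observations, some randomized estimator achieves $\Pr\{|\hat\theta-\theta|\ge d\}\le1/4$ for all $\theta\in\Theta$ and all $X\sim(\theta,I)$.*

**Proof of lemma:** Add independent standard Gaussian noise to each observation. The distributions now have densities and covariance $2I$. Randomized rules with values in $\Theta$ form a weak-* compact convex set, on which each error probability is affine and continuous. By the minimax theorem (Sion, 1958), it suffices to bound the Bayes error for every finitely supported prior on these distributions.

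Draw a distribution $P$, with mean $\theta$, from such a prior. Then draw $X_1,\dots,X_{2r}$ from $P$. Let $P'$, with mean $\theta'$, be a fresh draw from the posterior. We use $\theta'$ as the estimate. The joint law is unchanged when $P$ and $P'$ are swapped. Put $\delta=\theta-\theta'$, and suppose that $\Pr\{|\delta|\ge d\}>1/4$.

By the chain rule for mutual information, there is $s\in\{1,\dots,r\}$ such that
$$I(\theta;X_{s+1}\mid W)\le h/r,\qquad W=(X_1,\dots,X_s).$$
Let $\Omega$ denote all the variables drawn so far. Using fresh randomness, draw $Z$ from the conditional law of $X_{s+1}$ given $(\theta,W)$, and draw $Z'$ from its conditional law given $W$ alone. Then
$$\mathrm{KL}\big((\Omega,Z)\,\|\,(\Omega,Z')\big)=I(\theta;X_{s+1}\mid W)\le h/r.\tag{7}$$
Let $\mathcal E(z)$ be the event that $|z-X_1|\le12\sqrt n$ and $\langle z-X_1,\delta\rangle\ge d^2/4$.

We first bound $\Pr\mathcal E(Z)$ from below. We have $\langle\theta-X_1,\delta\rangle+\langle\theta'-X_1,-\delta\rangle=|\delta|^2$. By symmetry, with probability at least $1/8$, both $|\delta|\ge d$ and $\langle\theta-X_1,\delta\rangle\ge|\delta|^2/2$ hold.

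Given $\Omega$, the vector $Z$ has mean $\theta$ and covariance $2I$, since its law is a mixture of laws with these moments. On the event just described, Chebyshev's inequality gives $|\langle Z-\theta,\delta\rangle|\le|\delta|^2/4$ with probability at least $1-32/d^2\ge1/2$. Finally, $\mathbb E|Z-X_1|^2=4n$. Hence
$$\Pr\mathcal E(Z)\ge\tfrac1{16}-\tfrac1{36}>\tfrac1{30}.$$

We next bound $\Pr\mathcal E(Z')$ from above. The vector $v=Z'-X_1$ depends only on $W$ and fresh randomness. Given $(P,W,v)$, the last $r$ observations are independent draws from $P$. By symmetry, given $(P',W,v)$ they are independent draws from $P'$.

When $|v|\le12\sqrt n$, apply (5) to their inner products with $v$, with variance bound $288n$ and $t=d^2/8$. On $\mathcal E(Z')$, this single estimate misses $\langle v,\theta\rangle$ or $\langle v,\theta'\rangle$ by at least $t$. So $\Pr\mathcal E(Z')\le4e^{-cr/\mu}$.

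The data-processing inequality and (7) now give
$$\frac hr\ge\frac1{30}\Big(\frac{cr}\mu-\log4\Big)-\log2 .$$
This is false when $r$ is a sufficiently large constant multiple of $\mu+\sqrt{\mu h}$. □

The confidence can be raised in the usual way. Run the estimator $t$ times on fresh data, and choose an output that is within $2d$ of more than half of the outputs. The result is within $3d$ of $\theta$, except with probability $e^{-t/8}$.

### 5.3 Result

**Proof of the last bound in Theorem 1:** Let $n^{1/3}\le N\le n$ and $\tau=B_1\sqrt{n/N}$, where $B_1$ is a large constant. The constants $C$ below do not depend on $B_1$. Assume that $e_{\rm G}(\Theta,N,\tau)\le1/4$.

Put $\rho_j=2^j\rho_0$, and let $J\ge0$ be the least integer with $\rho_J^2\ge24n/N$. The average of the first $\lceil N/2\rceil$ observations is within $\rho_J$ of the true mean with probability at least $11/12$.

For $j=J,\dots,1$, we pass from a ball of radius $\rho_j$ to one of radius $\rho_{j-1}$, using fresh observations. Apply Lemma 10 to the means in the current ball, with $d=\rho_j/6$ and, by (6), $h_j=5N\rho_j^2/\tau$. We have $d\ge8$ when $B_1$ is large. Repeat the estimator $C(1+\min(j,J-j))$ times, so that the failure probabilities of all rounds sum to at most $1/12$.

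If $h_j<\log2$, the ball contains at most one mean and the round needs no data. Otherwise, one repetition uses at most
$$C\Big(\frac n{\rho_j^4}+\frac{\sqrt{nh_j}}{\rho_j^2}+\sqrt{h_j}\Big)$$
observations. We have $n/\rho_j^4=16^{-j}B^2N/B_1^2$ and $h_j=5\cdot4^jN/B$, so the first two terms are at most $C2^{-j}N/B_1$. When $J\ge1$ we have $\rho_J^2\le96n/N$. Together with $n\le N^3$, this gives
$$\sqrt{h_j}\le C2^{j-J}\sqrt{n/\tau}\le C2^{j-J}N/\sqrt{B_1}.$$

All rounds together thus use at most $CN/\sqrt{B_1}$ observations, which is less than $N/2$ for large $B_1$. With probability at least $5/6$, we end with a ball of radius $\rho_0$ that contains the true mean. Section 5.1 completes the proof. □

## 6 Conclusions

For classes with a common covariance matrix, a Gaussian assumption is worth only a constant factor in noise variance, uniformly over all configurations of means, exactly when the number of observations is at least proportional to the dimension. Below that point it is worth a power of $n/N$. The same holds for mean estimation, uniformly over norms.

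We have not determined the exponent. For classification with $n^{1/3}\le N\le n$, our bounds place it between $1/11$ and $1/2$. The lower bounds concern specially constructed configurations with exponentially many classes in $N$, and the constants are large. The classifier of Section 5.2 comes from a minimax theorem, and we do not know an efficient version of it.

## A Proof of the Upper Bound in Theorem 2

We combine median-of-means estimates with generic chaining, as Bartl and Mendelson (2025) do. Let $T$ be the unit ball of the dual norm, and put $w=\mathbb E\|g\|$. By the majorizing measure theorem (Talagrand, 2014), there are sets $T_s\subset T$, with $T_0=\{0\}$ and $|T_s|\le2^{2^s}$, and maps $\pi_s:T\to T_s$ such that
$$\sum_{s\ge0}2^{s/2}|t-\pi_st|\le Cw\qquad\text{for all }t\in T.$$

Let $s_1$ be the largest $s\ge0$ with $300\cdot2^s\le N$, or $0$ if there is none. Then $2^{s_1}\ge N/600$. For $1\le s\le s_1$ and each nonzero $v\in T_s-T_{s-1}$, estimate $\langle v,\theta\rangle$ by (5) with accuracy $|v|\sqrt{300\cdot2^s/N}$. The probability that some estimate fails is at most $\sum_{s\ge1}2e^{-3\cdot2^s}<1/8$. With probability at least $7/8$, the sample average is within Euclidean distance $\sqrt{8n/N}$ of $\theta$.

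With probability at least $3/4$, the true mean satisfies all these constraints. They define a compact convex set. Return its point of smallest Euclidean norm, or $0$ if it is empty. When $\theta$ belongs to the set, every $t\in T$ satisfies
$$\langle\hat\theta-\theta,t\rangle\le\frac C{\sqrt N}\sum_{s=1}^{s_1}2^{s/2}|\pi_st-\pi_{s-1}t|+2\sqrt{\frac{8n}N}\,|t-\pi_{s_1}t|\le C\Big(1+\sqrt{\frac nN}\Big)\frac w{\sqrt N}.$$
Taking the supremum over $t$ gives $\Lambda_{\rm est}(n,N)\le C(1+n/N)$. □
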